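\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\post}{\operatorname{Posterior}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\A}{\mathcal{A}}

\title{A Counting Proof of the Prefix Bound\\ for Bayesian Rule Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the prefix bound of Yang, Rudin, and Seltzer, the theorem that allows their Scalable Bayesian Rule Lists algorithm to discard a rule list after inspecting its first few rules. The original proof repeatedly splits and merges rules, with a separate inequality for each operation. We replace all of this with one count. The reciprocal of the likelihood is the number of ways to arrange the labels in each leaf around a bar, and the bound follows by recording how many labels of each kind lie to the left of the bars. The argument needs no lemmas, hypothetical rule lists, or induction.
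\end{abstract}

\section{Introduction}

Our aim is to explain as directly as possible why a poor prefix cannot be completed to an optimal Bayesian rule list. The Scalable Bayesian Rule Lists (SBRL) algorithm of \citet{YRS} searches for a sequence of IF-THEN rules with maximum posterior probability. Its main theorem, and the one its search uses for pruning, is the \emph{prefix bound}. The difficulty in that theorem lies in a single claim: if a prefix leaves $M_0$ observations with label 0 and $M_1$ with label 1, then the rest of the list has likelihood at most
\[
\frac{1}{(M_0+1)(M_1+1)},
\]
however many rules follow and however they divide the data.

Yang et al.\ reach this value by transforming the list. One lemma, proved through binomial identities, splits a mixed leaf into two pure ones. Another, proved by expanding Gamma ratios, merges two pure leaves with the same label. Both are applied until only two hypothetical leaves remain. Our proof leaves the list as it is and treats all its remaining leaves at once. It has two ingredients:
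\begin{enumerate}
\item[(i)] \textbf{A set to count.} In each remaining leaf, write the labels in a row together with one bar. The number of ways to do this is exactly the reciprocal of the likelihood of those leaves.
\item[(ii)] \textbf{A surjection.} Any number of the 0's and any number of the 1's can be put to the left of the bars. So there are at least $(M_0+1)(M_1+1)$ ways.
\end{enumerate}

The prefix bound is Theorem~\ref{thm:prefix} below, and Appendix~\ref{app:prefix} contains its whole proof. For completeness we also prove the other result of Yang et al., a bound on the length of an optimal list (Theorem~\ref{thm:length}). There we follow their argument and supply an omitted step. Neither theorem depends on the other.

\section{Review of Bayesian Rule Lists}

The model is due to \citet{LRMM}. We are given observations $\{(x_i,y_i)\}_{i=1}^n$, of which $N_l$ have label $l\in\{0,1\}$, and a finite set $\A$ of antecedents. Each antecedent is a conjunction of conditions on $x$, and its cardinality is the number of conditions. A rule list $d=(a_1,\dots,a_m,a_0)$ consists of $m$ distinct antecedents followed by a default rule $a_0$. An observation is \emph{captured} by the first antecedent it satisfies, or by the default rule if it satisfies none. The observations captured by rule $j$ form its \emph{leaf}, and $N_{j,l}$ of them have label $l$.

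With parameters $\alpha_0,\alpha_1>0$, leaf $j$ contributes the likelihood factor
\[
L_j=\B(N_{j,0}+\alpha_0,\,N_{j,1}+\alpha_1),
\qquad
\B(x,y)=\frac{\Gamma(x)\Gamma(y)}{\Gamma(x+y)}=\int_0^1\theta^{x-1}(1-\theta)^{y-1}\,d\theta .
\]
For the usual choice $\alpha_0=\alpha_1=1$, this says
\begin{equation}\label{eq:leaf}
\frac1{L_j}=\frac{(N_{j,0}+N_{j,1}+1)!}{N_{j,0}!\;N_{j,1}!\;1!}.
\end{equation}

The prior first draws the length $m\in\{0,\dots,|\A|\}$ with probability
\[
\pi(m)=\frac{\lambda^m/m!}{\sum_{k=0}^{|\A|}\lambda^k/k!},
\]
where $\lambda>0$. We use this formula to define $\pi(m)$ for every integer $m\ge0$. For $j=1,\dots,m$, the prior then draws a cardinality $c_j$ from a Poisson($\eta$) distribution restricted to the cardinalities still available, and draws $a_j$ uniformly from the set $Q_{c_j}$ of antecedents of that cardinality not used before step $j$. Step $j$ thus has probability
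\[
q_j=\frac{p(c_j\mid c_{<j},\A,\eta)}{|Q_{c_j}|}\le\frac1{|Q_{c_j}|}\le1 .
\]
As in \citet{YRS}, the objective is the unnormalized posterior
\begin{equation}\label{eq:post}
\post(d)=\pi(m)\prod_{j=1}^m q_j\prod_{j=0}^m L_j ,
\end{equation}
and its maximizers are the maximum a posteriori (MAP) lists. For $j\geq1$, both $q_j$ and $L_j$ are determined by $a_1,\dots,a_j$.

\section{Theoretical Bounds}

We keep the theorem numbering of \citet{YRS}. The first bound limits how long a MAP list can be, and the second limits how it can begin.

\subsection{Bound on the Number of Rules}

Group the antecedents by cardinality, and let $s_1\le\dots\le s_r$ be the sizes of the groups. Counting each group down in turn gives the sequence
\[
(b_1,\dots,b_{|\A|})=(s_1,s_1-1,\dots,1,\;\;s_2,s_2-1,\dots,1,\;\;\dots,\;\;s_r,s_r-1,\dots,1).
\]
When $\A$ consists of all $2^P-1$ nonempty conjunctions of $P$ binary features, the group sizes are $\binom P1,\dots,\binom PP$, and this is the sequence used by Yang et al.

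\begin{theorem}\label{thm:length}
Suppose $\B(\alpha_0,\alpha_1)\le1$, as holds whenever $\alpha_0,\alpha_1\ge1$. Then every MAP list has length at most
\[
m_{\max}=\max\Big\{m\in\{0,\dots,|\A|\}:\ \frac{\lambda^m}{m!}\ge \B(N_0+\alpha_0,N_1+\alpha_1)\prod_{j=1}^m b_j\Big\}.
\]
\end{theorem}

The restriction on $\alpha$, and the requirement that the $b_j$ come from the set $\A$ actually used, are not spelled out in the original statement. Appendix~\ref{app:length} proves the theorem and shows that neither can be dropped.

\subsection{Prefix Bound}

Fix a prefix $d_p=(a_1,\dots,a_p)$, and let $M_l=N_l-\sum_{j=1}^pN_{j,l}$ count the observations with label $l$ that it does not capture. Define
\begin{equation}\label{eq:ups}
\Upsilon(d_p)=\frac{\pi\big(\max(p,\lfloor\lambda\rfloor)\big)}{(M_0+1)(M_1+1)}\prod_{j=1}^p q_jL_j .
\end{equation}
Let $v_t^*$ be the largest posterior among the lists that a search has visited by iteration $t$.

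\begin{theorem}\label{thm:prefix}
Let $\alpha_0=\alpha_1=1$. Every rule list $d$ that begins with $d_p$ satisfies
\[
\post(d)\le\Upsilon(d_p).
\]
In particular, if $\Upsilon(d_p)<v_t^*$, then $d\notin\operatorname{argmax}_{d'}\post(d')$.
\end{theorem}

The proof is in Appendix~\ref{app:prefix}. The quantity \eqref{eq:ups} is the bound derived by Yang et al., who write $1/(M_l+1)$ as $\Gamma(1+M_l)/\Gamma(2+M_l)$. Their formula treats $\lambda$ as an integer, and the floor extends it to all $\lambda>0$. Their displayed definition of $\Upsilon$ also has a misprint: it multiplies the $L_j$ over $j=0,\dots,m$, whereas their proof multiplies over $j=1,\dots,p$, as we do.

\subsection{Demonstrations of Theorem~\ref{thm:prefix}}

\noindent\textbf{Demonstration 1:} Suppose two leaves follow the prefix, one holding a 0 and a 1, and the other a single 0. Their likelihood is $\frac16\cdot\frac12$, and there are $6\cdot2=12$ ways to arrange their labels with one bar in each leaf. The table gives an arrangement for every possible number of 0's and 1's to the left of the bars.
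\[
\begin{array}{c|ccc}
 & \text{no 0's} & \text{one 0} & \text{two 0's}\\ \hline
\text{no 1's} & (\,|01,\ |0\,) & (\,0|1,\ |0\,) & (\,0|1,\ 0|\,)\\
\text{one 1} & (\,1|0,\ |0\,) & (\,01|,\ |0\,) & (\,01|,\ 0|\,)
\end{array}
\]
Its $3\cdot2$ entries show that the likelihood is at most $\frac16$. The same table can be filled for any division of these three observations into leaves.

\medskip
\noindent\textbf{Demonstration 2:} The bound can be attained. Take $\lambda=1$, $\A=\{a\}$, and one observation of each label, with $a$ true only for the positive one. The list $(a_0)$ has posterior $\frac12\cdot\frac16$. The list $(a,a_0)$ has posterior $\frac12\cdot\frac14=\frac18$, so it is the MAP list, and its prefix $(a)$ has $\Upsilon=\frac18$ as well. The misprinted index range would give $\frac1{16}$ and exclude this optimal list.

\section{Related Works and Discussion}

Both theorems belong to \citet{YRS}, and we bound the prior as they do. What is new here, to our knowledge, is the surjection that replaces their two lemmas and the repeated splitting and merging.

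The closest later work is MAPTree \citep{STT}, whose Perfect Split Heuristic bounds the posterior of a decision tree by comparison with pure leaves. Its analysis also passes through an inequality for merging pure leaves, proved by comparing products factor by factor. It allows general Beta priors. Our count, like Theorem~\ref{thm:prefix} itself, concerns the uniform prior.

For a single leaf, the likelihood bound is the integer case of the known inequality $\B(x,y)\le1/(xy)$ for $x,y\ge1$, a consequence of Chebyshev's integral inequality \citep[see][]{DAB}. One could abbreviate the original proof by quoting this for the splitting step and iterating $(1+x)(1+y)\ge1+x+y$ for the merging step. That route retains both steps and moves one of them into a citation. The count needs neither inequality.

Reading \eqref{eq:leaf} combinatorially is an old idea. The formula is the binary case of the score of \citet{CH}. It is the number of possible label totals times the number of label sequences with the observed totals, a product familiar from enumerative coding \citep{Cover} and from the MODL criterion \citep{Boulle}. Encoding the first factor by the position of a bar is the usual stars-and-bars device.

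The same proof handles $K$ labels under a uniform Dirichlet prior. The reciprocal of a leaf's marginal likelihood then counts the arrangements of its labels with $K-1$ identical bars, which cut each row into $K$ compartments. Record, summed over the leaves, how many copies of each label lie in each compartment. Since any observation can be sent to any compartment, every way of writing each $M_l$ as an ordered sum of $K$ nonnegative integers occurs. The leaves after the prefix therefore have likelihood at most $\prod_l\binom{M_l+K-1}{K-1}^{-1}$.

\section*{Conclusion}

Apart from a routine estimate of the prior, the prefix bound says that a finite set is at least as large as its image under a map. The count uses only the fact that the leaves partition the remaining observations, so the likelihood bound holds equally for lists, trees, and any other way of forming leaves.

\appendix

\section{Proof of Theorem~\ref{thm:length}}\label{app:length}

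Let $d$ be a MAP list of length $m$. The Beta integral decreases in each argument, so $L_j\le\B(\alpha_0,\alpha_1)\le1$. Comparing $d$ with the list that has only the default rule gives
\[
\B(N_0+\alpha_0,N_1+\alpha_1)\le\frac{\post(d)}{\pi(0)}\le\frac{\lambda^m}{m!}\prod_{j=1}^m\frac1{|Q_{c_j}|}.
\]
It remains to show that $\prod_{j=1}^m|Q_{c_j}|\ge\prod_{j=1}^m b_j$, which Yang et al.\ assert without proof.

If $d$ leaves $u_i$ antecedents of group $i$ unused, then $\prod_j|Q_{c_j}|=\prod_i s_i!/u_i!$. Minimize this product over integer vectors with $0\le u_i\le s_i$ and $\sum_i(s_i-u_i)=m$, and take the lexicographically first minimizer. Suppose $u_i>0$ and $u_k<s_k$ for some $i<k$. If $u_i>u_k$, then exchanging $u_i$ and $u_k$ is allowed because $s_i\le s_k$, and it gives an earlier minimizer. If $u_i\le u_k$, then replacing $(u_i,u_k)$ by $(u_i-1,u_k+1)$ multiplies the product by $u_i/(u_k+1)<1$. Both are impossible. So the minimizer uses a group only if all earlier groups are exhausted, and its value is $b_1\cdots b_m$. \qed

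\medskip
\noindent\textbf{The condition on $\alpha$ cannot be dropped.} Take $P=2$, all three conjunctions, $\lambda=1$, and $\alpha_0=\alpha_1=\varepsilon\to0$. Give the points $00,10,11$ the labels $0,1,0$. Here $b=(1,2,1)$ and $\B(2+\varepsilon,1+\varepsilon)\to\frac12$, so $m_{\max}=1$ for small $\varepsilon$. Every list of length at most one has a mixed leaf, and hence posterior $O(\varepsilon^{-1})$. Testing the second feature and then the first gives three pure leaves, and a posterior of order $\varepsilon^{-3}$.

\medskip
\noindent\textbf{The $b_j$ must come from $\A$.} Take $P=10$, $\lambda=3$, $\alpha_0=\alpha_1=1$, one observation, and a set $\A$ of just two antecedents, both of cardinality one. Lists of lengths $0,1,2$ have posteriors proportional to $1,\frac32,\frac94$, so a MAP list has length two. The sequence for all conjunctions begins $1,10$ and would forbid every $m\ge2$, since $3^m/m!\le\frac92<\frac12\cdot1\cdot10$.

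\section{Proof of Theorem~\ref{thm:prefix}}\label{app:prefix}

Let $d=(a_1,\dots,a_m,a_0)$ begin with $d_p$, and let $T=\{p+1,\dots,m\}\cup\{0\}$ index the leaves after the prefix. Together these leaves hold $M_0$ zeros and $M_1$ ones.

An \emph{arrangement} assigns to each $j\in T$ a word made of $N_{j,0}$ zeros, $N_{j,1}$ ones, and one bar. By \eqref{eq:leaf}, there are $\prod_{j\in T}1/L_j$ arrangements. Map an arrangement to the pair $(k_0,k_1)$, where $k_l$ is the total number of $l$'s lying to the left of the bar in their own word. Every pair in $\{0,\dots,M_0\}\times\{0,\dots,M_1\}$ occurs: mark any $k_0$ of the zeros and any $k_1$ of the ones, and in each leaf write the marked labels, then the bar, then the unmarked labels. Hence
\begin{equation}\label{eq:count}
\prod_{j\in T}\frac1{L_j}\ \ge\ (M_0+1)(M_1+1).
\end{equation}

Since $\pi(k)/\pi(k-1)=\lambda/k$, the largest value of $\pi(k)$ for $k\ge p$ occurs at $k=\max(p,\lfloor\lambda\rfloor)$. Using this, $q_j\le1$, and \eqref{eq:count} in \eqref{eq:post}, we get
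\[
\post(d)=\pi(m)\Big(\prod_{j=1}^p q_jL_j\Big)\Big(\prod_{j=p+1}^m q_j\Big)\Big(\prod_{j\in T}L_j\Big)\le\Upsilon(d_p).
\]
If $\Upsilon(d_p)<v_t^*$, then a list already visited has a larger posterior than $d$, so $d$ is not a MAP list. \qed

\begin{thebibliography}{7}

\bibitem[Boull\'e(2006)]{Boulle}
Boull\'e, M. (2006). MODL: A Bayes optimal discretization method for continuous attributes. \emph{Machine Learning}, 65(1), 131--165.

\bibitem[Cooper and Herskovits(1992)]{CH}
Cooper, G.~F., \& Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. \emph{Machine Learning}, 9(4), 309--347.

\bibitem[Cover(1973)]{Cover}
Cover, T.~M. (1973). Enumerative source encoding. \emph{IEEE Transactions on Information Theory}, 19(1), 73--77.

\bibitem[Dragomir et~al.(2000)]{DAB}
Dragomir, S.~S., Agarwal, R.~P., \& Barnett, N.~S. (2000). Inequalities for Beta and Gamma functions via some classical and new integral inequalities. \emph{Journal of Inequalities and Applications}, 5(2), 103--165.

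\bibitem[Letham et~al.(2015)]{LRMM}
Letham, B., Rudin, C., McCormick, T.~H., \& Madigan, D. (2015). Interpretable classifiers using rules and Bayesian analysis: Building a better stroke prediction model. \emph{Annals of Applied Statistics}, 9(3), 1350--1371.

\bibitem[Sullivan et~al.(2024)]{STT}
Sullivan, C., Tiwari, M., \& Thrun, S. (2024). MAPTree: Beating ``optimal'' decision trees with Bayesian decision trees. In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}. arXiv:2309.15312.

\bibitem[Yang et~al.(2016)]{YRS}
Yang, H., Rudin, C., \& Seltzer, M. (2016). Scalable Bayesian rule lists. arXiv:1602.08610. Conference version in \emph{Proceedings of the 34th International Conference on Machine Learning}, PMLR 70, 3921--3930, 2017. Our comments refer to the arXiv text.

\end{thebibliography}

\end{document}
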